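# A weighted full-Newton step algorithm for convex quadratic optimization with a spectral iteration bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a deterministic weighted full-Newton step algorithm for convex quadratic optimization (CQO) in standard form, with $n$ variables and $m$ equality constraints. Suppose that all but $j$ eigenvalues of the reduced Hessian lie in an interval $[\lambda,\kappa\lambda]$ with $\lambda>0$. From any given strictly feasible primal-dual point, the algorithm finds a strictly feasible point with duality gap at most $\epsilon$ in
$$O\Big(\sqrt{m+j+\kappa}\;\log^{11}(2n)\,\log\frac{2n\sigma g_0}{\epsilon}\Big)$$
Newton steps. Here $g_0\ge\epsilon$ is the initial gap, and $\sigma$ is the ratio of the largest to the smallest initial complementarity product. We assume exact real arithmetic and one preliminary eigendecomposition. The steps are taken on auxiliary problems, and dual feasibility is restored at the end. If $m$ is bounded and the Hessian eigenvalues grow or decay like a fixed power $p>0$ of their index, the classical factor $\sqrt n$ becomes $n^{p/(2p+2)}$, up to logarithms.

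**Keywords** Convex quadratic optimization; weighted interior point methods; full-Newton steps; leverage scores; complexity of algorithms

## 1. Introduction

We study the convex quadratic optimization (CQO) problem
$$(P)\qquad \min_x\Big\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\Big\}$$
together with its dual
$$(D)\qquad \max_{x,y,z}\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\Big\}.$$
The matrix $Q\in\mathbf R^{n\times n}$ is symmetric positive semidefinite, and $A\in\mathbf R^{m\times n}$ has rank $m\geq 0$.

Monteiro and Adler [10] showed that, near the central path, $O(\sqrt n)$ Newton steps halve the duality gap of CQO. The target-following methods of Jansen et al. [7] allow starting points away from that path. In this framework, Achache [1] analyzed a weighted full-Newton step method for CQO and obtained the bound $O(\sqrt n\,\sigma_C(w^0)\log\frac n\epsilon)$, where $w^0$ is the initial weight vector and $\sigma_C(w)=\max(w)/\min(w)$. The imbalance of the starting point can be moved inside the logarithm; see E.-Nagy et al. [5] for monotone complementarity problems. The main remaining factor is $\sqrt n$.

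This factor has been reduced in several special cases. For linear optimization, Lee and Sidford [8] replaced $n$ by the rank of the constraint matrix, up to logarithms. A primal-dual version is due to van den Brand et al. [3], and Song and Zhang [11] have sharpened the logarithms. Vladu [12] obtained $\tilde O(n^{1/3})$ iterations when $m=0$ and $Q$ is an M-matrix. If $Q$ is positive definite, Douglas–Rachford splitting [9] needs a number of iterations proportional to the square root of the full condition number [6], but one outlying eigenvalue can make that number arbitrarily large. For linear systems, a few outlying eigenvalues are known to do little harm [2], and low-rank preconditioners are used to make individual interior point iterations cheaper [4].

We show that the distribution of the eigenvalues also controls the *number* of Newton steps. Suppose that all but $j$ eigenvalues of $Q$, restricted to $\ker A$, lie in $[\lambda,\kappa\lambda]$ with $\lambda>0$. Given a strictly feasible point and one eigendecomposition, Theorem 3.1 replaces $\sqrt n$ by
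$$\tilde O\big(\sqrt{m+j+\kappa}\,\big),$$
and $\sigma_C(w^0)$ appears only inside the logarithm. No sparsity, sign pattern or low rank of $Q$ is required. For bounded $m$, Corollary 3.1 gives the following leading factors, with logarithms omitted.

| Hessian | Interior point [5, 10] | Splitting [6] | This paper |
|---|---|---|---|
| $i$-th eigenvalue of order $i^{p}$ or $i^{-p}$, $p>0$ fixed | $n^{1/2}$ | $n^{p/2}$ | $n^{p/(2p+2)}$ |
| $I+Q_0$ with $Q_0\succeq0$ and $\operatorname{tr}Q_0=O(n)$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/4}$ |

One can always choose $m+j+\kappa\le n+1$. When nothing substantially smaller is available, as in linear optimization, our bound is weaker than the classical one by logarithmic factors.

Two ingredients are borrowed. Leverage-score targets, damping of order $1/\log n$, and a proximity measure that mixes two norms come from [3, 8]. The outer update is a relaxed Douglas–Rachford iteration [9]. Simply nesting these methods would multiply the costs $\sqrt{m+j}$ and $\sqrt\kappa$. Our contribution is a coupling in which the costs add: the interior point work is charged to the decrease of the squared splitting residual.

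Section 2 introduces the auxiliary problems, the targets and the algorithm. Section 3 contains the analysis and the main theorem, and Section 4 concludes.

Products, quotients, inequalities and scalar functions of vectors are understood componentwise. The vector of ones is $\mathbf 1$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the maximum norm. The notation $\tilde O$ hides a fixed power of $\log(2n)$.

## 2. The weighted targets and the search direction

We work under two assumptions.

**Assumption 1.** A point $(x^0,y^0,z^0)$ is given with $Ax^0=b$, $A^Ty^0+z^0-Qx^0=c$ and $x^0,z^0>0$.

**Assumption 2.** The matrix $Q$ is positive semidefinite.

Put $w^0=x^0z^0$, $g_0=\mathbf 1^Tw^0$ and $\sigma=\sigma_C(w^0)$, and let $0<\epsilon\le g_0$. Let the columns of $N$ be an orthonormal basis of $\ker A$, and let $H=N^TQN$ be the reduced Hessian. Define
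$$\chi=\min\big\{m+j+\kappa:\ \kappa\ge1,\ \lambda>0,\ \text{exactly } j \text{ eigenvalues of } H \text{ lie outside } [\lambda,\kappa\lambda]\big\}. \tag{1}$$
Fix a minimizing choice and put $k=m+j$. Then $k+\kappa=\chi\le n+1$.

The substitution $(x,z)\mapsto(\nu x,z/\nu)$ divides $Q$ by $\nu^2$ and preserves $xz$. We may therefore assume that the interval in (1) is $[\kappa^{-1/2},\kappa^{1/2}]$. Set
$$R=2N(I+H)^{-1}N^T-I .$$
The equation $\Delta x-\Delta z=R(\Delta x+\Delta z)$ says that $\Delta x=N\xi$ and $N^T\Delta z=H\xi$ for some $\xi$. Hence $(x,z)$ satisfies the equality constraints of $(P)$ and $(D)$, for some $y$, if and only if
$$(x-x^0)-(z-z^0)=R\,(x-x^0+z-z^0). \tag{2}$$

The eigenvalues of $R$ are $-1$, repeated $m$ times, and $(1-\lambda_i)/(1+\lambda_i)$ for the eigenvalues $\lambda_i$ of $H$. Thus $\|R\|\le1$. Let $F\in\mathbf R^{n\times k}$ consist of orthonormal eigenvectors belonging to $-1$ and to the $j$ outlying eigenvalues. With $R_1=RFF^T$ and $R_2=R-R_1$, we have
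$$\|R_1\|\le1,\qquad \|R_2\|\le\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad 1-\rho^2\ge\frac1{\sqrt\kappa}.$$

For $u\in\ker F^T$, let $\mathcal M(u)$ be the set of pairs $(x,z)$ satisfying
$$(x-x^0)-(z-z^0)=R_1(x-x^0+z-z^0)+u .$$
These are the linear optimality conditions of an auxiliary CQO problem. It has the same constraints as $(P)$, its non-outlying eigenvalues are replaced by $1$, and its cost vector depends on $u$. The *residual* of a point of $\mathcal M(u)$ is
$$r=R_2(x-x^0+z-z^0)-u\in\ker F^T . \tag{3}$$
It vanishes exactly when (2) holds.

Given a positive pair in $\mathcal M(u)$, a target $w$ and a shift $\Delta u\in\ker F^T$, the Newton direction solves
$$\Delta x-\Delta z=R_1(\Delta x+\Delta z)+\Delta u,\qquad z\Delta x+x\Delta z=w-xz . \tag{4}$$
In the homogeneous system, the first equation gives $\Delta x^T\Delta z\ge0$, and the second then forces $\Delta x=\Delta z=0$. So (4) has a unique solution. The *full-Newton step* is
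$$x_+=x+\Delta x,\qquad z_+=z+\Delta z,\qquad u_+=u+\Delta u .$$

We use the scaled quantities
$$v=\sqrt{xz},\quad s=\tfrac12\log\frac xz,\quad d_x=e^{-s}\Delta x,\quad d_z=e^{s}\Delta z,\quad p=d_x+d_z,\quad q=d_x-d_z .$$
The second equation of (4) reads $p=(w-v^2)/v$. Direct substitution gives
$$q+\tanh(s)\,p=\operatorname{sech}(s)\,(\Delta x-\Delta z). \tag{5}$$
By linearity $q=q^0+q(\Delta u)$, where $q^0$ is the solution for $\Delta u=0$ and $q(\Delta u)$ is the solution for $p=0$.

For $s,f\in\mathbf R^n$, put $S=\operatorname{diag}(\operatorname{sech}s)$ and
$$B(s,f)=\begin{pmatrix}SF&Sf\\0&1\end{pmatrix}\in\mathbf R^{(n+1)\times(k+1)} .$$
Let $\pi(s,f)$ consist of the first $n$ diagonal entries of the orthogonal projector onto the range of $B(s,f)$. These entries are leverage scores. Every vector $\xi$ in this range satisfies
$$|\xi_i|\le\sqrt{\pi_i(s,f)}\,\|\xi\|\qquad(i\le n). \tag{6}$$
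Let $\tilde f$ be the component of $Sf$ orthogonal to the range of $SF$. Gram–Schmidt orthogonalization gives
$$\pi(s,f)=\pi(s,0)+\frac{\tilde f^{\,2}}{1+\|\tilde f\|^2},\qquad \mathbf 1^T\pi(s,0)=k,\qquad\|\tilde f\|\le\|f\| . \tag{7}$$

### 2.1. The algorithm

Let $C_0$ be a sufficiently large absolute constant, and set
$$\alpha=\frac1{C_0\log(2n)},\qquad \theta=\frac{\alpha^4}{\sqrt\chi},\qquad K=\Big\lceil\frac1\theta\log\frac{n^2\sigma}{\alpha^{12}}\Big\rceil,\qquad L=2K+\Big\lceil\frac2\theta\log\frac{g_0}{\epsilon}\Big\rceil .$$
For $0\le l\le L$, let
$$t_l=g_0e^{-\theta|l-K|},\qquad \mu_l=\min\{1,e^{-\theta(l-K)}\}.$$
Since $g_0\le n\sigma\min(w^0)$, we have
$$t_0\le\frac{\alpha^{12}\min(w^0)}n,\qquad t_L\le t_0\Big(\frac\epsilon{g_0}\Big)^2,\qquad \mu_lg_0=t_l\ \ \text{for } l\ge K. \tag{8}$$

The algorithm maintains a moving average $a^l$ of earlier values of $s$. Its target is
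$$w_l(s,f)=\mu_lw^0+t_l\Big(\frac{\mathbf 1}n+\pi\big((1-\alpha)s+\alpha a^l,\,f\big)\Big). \tag{9}$$
Proximity to the target is measured by
$$\delta=d_l\big(v,\sqrt{w_l(s,f)}\big),\qquad d_l(v,v')=\max\Big\{\Big\|\log\frac v{v'}\Big\|_\infty,\ \frac{\|v-v'\|}{\alpha^2\sqrt{t_l}}\Big\}.$$
For each $l$, the function $d_l$ is a metric on positive vectors.

The procedure **Center** repeats the full-Newton step with $w=w_l(s,f)$ and $\Delta u=0$, recomputing the target each time, until $\delta\le\alpha^4$.

The *ladder* of a vector $f$ is the list
$$0,\ \ e^{-J\alpha^4}f,\ \ \dots,\ \ e^{-\alpha^4}f,\ \ f,$$
where $J\ge0$ is the least integer with $e^{-J\alpha^4}\|f\|\le\alpha^4/\sqrt n$.

> **Algorithm 2.1**
>
> Set $(x,z):=(x^0,z^0)$, $u:=0$, $f:=0$, $l:=0$ and $a^0:=\frac12\log(x^0/z^0)$.
>
> **While** $l<L$, record the current $s,u,r$ as $s^l,u^l,r^l$ and perform steps 1–4.
>
> 1. Move $f$ down its ladder to $0$, calling Center after each change.
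> 2. Set $a^{l+1}:=(1-\theta)a^l+\theta s^l$ and $l:=l+1$. Call Center.
> 3. Move $f$ up the ladder of $r^{l-1}/(\alpha^4\sqrt{t_l})$, calling Center after each change.
> 4. Set $h_l:=0$. While $h_l<\frac14$:
>    - set $h:=\min\{\frac14,\ \alpha^4\sqrt{t_l}/\|q(r^{l-1})\|\}$, with $h=\frac14$ if the denominator is zero;
>    - take the full-Newton step with $w=w_l(s,f)$ and $\Delta u=h\,r^{l-1}$;
>    - set $h_l:=h_l+h$ and call Center.
>
> **Finally**, with $r^L$ the current residual, solve
> $$\Delta x-\Delta z=R(\Delta x+\Delta z)+r^L,\qquad z^0\Delta x+x^0\Delta z=0. \tag{10}$$
> With $\eta=\epsilon/(20g_0)$, return
> $$x^*=\frac{x+\Delta x+\eta x^0}{1+\eta},\qquad z^*=\frac{z+\Delta z+\eta z^0}{1+\eta},$$
> and the solution $y^*$ of $A^Ty^*=c+Qx^*-z^*$.

We call the Newton steps inside Center *centering steps*, and the other Newton steps in step 4 *shifting steps*. By construction,
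$$r^0=0,\qquad u^{l+1}=u^l+h_{l+1}r^l,\qquad \tfrac14\le h_{l+1}\le\tfrac12 . \tag{11}$$

## 3. Complexity analysis

In the lemmas, all constants, including those hidden in $O(\cdot)$, are absolute and independent of $C_0$. Both $\alpha$ and $\alpha\log(2n/\alpha)$ tend to zero uniformly in $n$ as $C_0\to\infty$. We take $C_0$ large enough for the finitely many estimates that require these numbers to be small.

A *state* is the tuple $(x,z,u,f,l)$ at the start of the algorithm, or after one Newton step or one change of $f$ or $l$. It is *centered* if $\delta\le\alpha^4$. It is *regular* if
$$x,z>0,\qquad \delta\le\alpha^{3/2},\qquad \alpha\|s-a^l\|_\infty\le1 .$$
Let $X^0$ be the initial state. For $l\ge1$, let $Y^l$ and $X^l$ be the states of index $l$ at the beginning and the end of step 4. Thus $s^l,u^l,r^l$ belong to $X^l$.

The first two lemmas concern the linear equations.

**Lemma 3.1**
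Suppose that $\Delta x,\Delta z$ and $\Delta u\in\ker F^T$ satisfy the first equation of (4). Then
$$\|\Delta u\|^2+4\Delta x^T\Delta z\ge0. \tag{12}$$
If they are the differences between two states, and $\Delta r$ is the difference of the residuals, then
$$\|\Delta u+\Delta r\|^2\le\rho^2\big(\|\Delta u\|^2+4\Delta x^T\Delta z\big),\qquad \Delta u^T\Delta r\le2\Delta x^T\Delta z. \tag{13}$$

*Proof:* Put $\xi=\Delta x+\Delta z$. Since $R_1\xi\perp\Delta u$,
$$4\Delta x^T\Delta z=\|\xi\|^2-\|R_1\xi\|^2-\|\Delta u\|^2\ge\|(I-FF^T)\xi\|^2-\|\Delta u\|^2 .$$
This proves (12). The first part of (13) follows because $\Delta u+\Delta r=R_2(I-FF^T)\xi$. For the second part, replace $\rho$ by $1$ and expand the left side. □

**Lemma 3.2**
For every $f$, the scaled direction satisfies
$$\|q^0\|\le\|p\|,\qquad |q^0|\le|p|+2\|p\|\sqrt{\pi(s,f)},\qquad \|q(\Delta u)\|\le\|\Delta u\| .$$
If $\Delta u=\beta f$ with $\beta\ge0$, then also
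$$|q(\Delta u)|\le\big(\|q(\Delta u)\|+\beta\big)\sqrt{\pi(s,f)} .$$

*Proof:* We have $4\Delta x^T\Delta z=\|p\|^2-\|q\|^2$, so (12) gives both norm bounds. By (4) and (5), the vectors $(q^0+\tanh(s)p,\,0)$ and $(q(\beta f),\,\beta)$ lie in the range of $B(s,f)$. The first has norm at most $2\|p\|$. Now apply (6). □

Next we describe how the target depends on $s$. The proof uses the leverage-score calculus familiar from [3, 8]. Part (ii) places no restriction on the size of the change.

**Lemma 3.3**
Let $\bar v=\sqrt{w_l(s,f)}$, $\bar v'=\sqrt{w_l(s',f)}$ and $\gamma=(1-\alpha)(s'-s)$.

(i) For all $\hat s,\hat s'$ we have $\pi(\hat s',f)\le e^{4\|\hat s'-\hat s\|_\infty}\pi(\hat s,f)$. In particular, $\bar v'\le e^{2\|\gamma\|_\infty}\bar v$.

(ii) $\|\bar v'-\bar v\|^2\le2\sum_i\bar v_i\bar v_i'(\cosh\gamma_i-1)$.

(iii) If $\|\gamma\|_\infty\le1$, then $\|\log(\bar v'/\bar v)\|_\infty\le\|\gamma\|_\infty+O(\|\bar v\gamma\|/\sqrt{t_l})$.

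*Proof:* Consider two arguments $\hat s$ and $\hat s+\gamma$ of $\pi$. The function $\log\operatorname{sech}$ is 1-Lipschitz. Hence $B(\hat s+\gamma,f)=TB(\hat s,f)$, where $T=\operatorname{diag}(e^{\beta_i})$, $|\beta_i|\le|\gamma_i|$ for $i\le n$, and $\beta_{n+1}=0$.

Let $U$ be an orthonormal basis matrix for the range of $B(\hat s,f)$, and put $M=U^TT^2U$. Then $U'=TUM^{-1/2}$ is an orthonormal basis matrix for the new range. The row norms $\ell_i$ of $U$ and $\ell_i'$ of $U'$ are the square roots of the leverage scores. They satisfy
$$e^{-\zeta}\ell_i\le\ell_i'\le e^{\zeta}\ell_i,\qquad \zeta=\|\gamma\|_\infty+\tfrac12\|\log M\| . \tag{14}$$
Since $\|\log M\|\le2\|\gamma\|_\infty$, part (i) follows.

For (ii), note that $U^TTU'=M^{1/2}$ and $U^TT^{-1}U'=M^{-1/2}$. Therefore
$$\sum_{i\le n+1}(\ell_i^2+\ell_i'^2)=2(k+1)\le\operatorname{tr}(M^{1/2}+M^{-1/2})\le2\sum_{i\le n+1}\ell_i\ell_i'\cosh\beta_i .$$
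Subtracting $2\sum_{i\le n+1}\ell_i\ell_i'$ gives
$$\sum_{i\le n}(\ell_i'-\ell_i)^2\le2\sum_{i\le n}\ell_i\ell_i'(\cosh\gamma_i-1).$$
Take $\hat s=(1-\alpha)s+\alpha a^l$. By (9), $|\bar v_i'-\bar v_i|\le\sqrt{t_l}\,|\ell_i'-\ell_i|$ and $t_l\ell_i\ell_i'\le\bar v_i\bar v_i'$. This proves (ii).

For (iii), let $\xi$ be a unit vector. Since $|(U\xi)_i|\le\ell_i$ and $\|U\xi\|=1$,
$$|\xi^T(M-I)\xi|\le\sum_{i\le n}|e^{2\beta_i}-1|\,\ell_i\,|(U\xi)_i|=O\big(\|\bar v\gamma\|/\sqrt{t_l}\big).$$
The eigenvalues of $M$ lie in $[e^{-2},e^2]$, so $\|\log M\|=O(\|M-I\|)$. Now use (14) and (9). □

The following lemma bounds the effect of changing $f$ or $l$.

**Lemma 3.4**
For every $s$ the following statements hold.

(i) $w_l(s,0)\le w_l(s,f)$ and $\|\sqrt{w_l(s,f)}-\sqrt{w_l(s,0)}\|\le\sqrt{t_l}$.

(ii) If $f,f'$ are consecutive in a ladder, then $d_l(\sqrt{w_l(s,f)},\sqrt{w_l(s,f')})=O(\alpha^2)$.

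(iii) If $X^l$ is regular, then $d_l(\sqrt{w_l(s,0)},\sqrt{w_{l+1}(s,0)})=O(\alpha^2)$.

*Proof:* By (7), the vector $w_l(s,f)-w_l(s,0)$ is nonnegative, and its entries sum to at most $t_l\min\{1,\|f\|^2\}$. This gives (i). Since $w_l\ge t_l\mathbf 1/n$, it also gives (ii) for the first two members of a ladder.

For the remaining cases we use an elementary fact. Suppose that $w=w'+w''$ with $w',w''\ge0$, and that each entry of $w''$ is multiplied by a factor in $[e^{-\beta},e^\beta]$, where $\beta\le1$. Then $\log\sqrt w$ changes by at most $\beta$ in the maximum norm, and $\sqrt w$ changes by $O(\beta\sqrt{\mathbf 1^Tw''})$ in the Euclidean norm.

For (ii), apply this with $w''=t_l\tilde f^2/(1+\|\tilde f\|^2)$ and $\beta=2\alpha^4$.

For (iii), regularity gives $\alpha\|a^{l+1}-a^l\|_\infty\le\theta$, so Lemma 3.3(i) allows $\beta=5\theta$. Take $w''=w_l-w^0$ if $l<K$, and $w''=w_l$ if $l\ge K$. In both cases $\mathbf 1^Tw''\le(k+2)t_l$ by (7) and (8). Finally, $\theta\sqrt{k+2}=O(\alpha^4)$. □

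We can now analyze one full-Newton step.

**Lemma 3.5**
Consider a Newton step of Algorithm 2.1 from a regular state. Put $\bar\delta=\delta$ for a centering step and $\bar\delta=\alpha^2$ for a shifting step. Then
$$x_+,z_+>0,\qquad \|s_+-s\|_\infty\le2\bar\delta,\qquad \delta_+\le(1-\alpha/2)\,\bar\delta .$$

*Proof:* Write $t=t_l$, $\bar v=\sqrt{w_l(s,f)}$ and
$$[\xi]=\max\Big\{\|\xi/v\|_\infty,\ \frac{\|\xi\|}{\alpha^2\sqrt t}\Big\}.$$
Since $p=(\bar v^2-v^2)/v$ and $\delta\le\alpha^{3/2}$, we have $[p]\le(2+O(\alpha^{3/2}))\delta$. Regularity and Lemma 3.3(i) give
$$\sqrt{\pi(s,f)}\le e^2\bar v/\sqrt t=O(1)\,v/\sqrt t .$$
Lemma 3.2 therefore yields $[q^0]\le(1+O(\alpha^2))[p]$.

In a shifting step we have $\delta\le\alpha^4$, $\Delta u=h\alpha^4\sqrt t\,f$ and $\|q(\Delta u)\|\le\alpha^4\sqrt t$. By Lemma 3.2, $\|q(\Delta u)/v\|_\infty=O(\alpha^4)$, and so $[q(\Delta u)]\le\alpha^2$. Thus, for both kinds of step,
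$$[p],\ [q],\ [d_x],\ [d_z]\ \le\ (2+O(\alpha^{3/2}))\,\bar\delta .$$

It follows that $x_+=x(\mathbf 1+d_x/v)$ and $z_+=z(\mathbf 1+d_z/v)$ are positive. From $v_+^2=\bar v^2+d_xd_z$ we get
$$d_l(v_+,\bar v)=O(\bar\delta^2)=O(\alpha^{3/2})\,\bar\delta .$$
Moreover,
$$|s_+-s|=\tfrac12\big|\log(\mathbf 1+d_x/v)-\log(\mathbf 1+d_z/v)\big|\le(1+O(\alpha^{3/2}))\frac{|q|}{2v}.$$
This proves the bound on $s_+-s$. It also shows that $\gamma=(1-\alpha)(s_+-s)$ satisfies
$$[v\gamma]\le(1-\alpha+O(\alpha^{3/2}))\,\bar\delta .$$

Let $\bar v_+=\sqrt{w_l(s_+,f)}$. Parts (i) and (ii) of Lemma 3.3 give $\|\bar v_+-\bar v\|\le(1+O(\alpha^{3/2}))\|v\gamma\|$. Part (iii) gives $\|\log(\bar v_+/\bar v)\|_\infty\le(1+O(\alpha^2))[v\gamma]$. Consequently
$$\delta_+\le d_l(v_+,\bar v)+d_l(\bar v,\bar v_+)\le(1-\alpha+O(\alpha^{3/2}))\,\bar\delta\le(1-\alpha/2)\,\bar\delta. \qquad\square$$

We also need to compare points that are many steps apart. For two positive pairs, the formulas $x=ve^s$ and $z=ve^{-s}$ give the identity
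$$(x'-x)^T(z'-z)=\|v'-v\|^2-D^2,\qquad D:=\Big(2\sum_iv_iv_i'\big(\cosh(s_i'-s_i)-1\big)\Big)^{1/2}. \tag{15}$$

**Lemma 3.6**
Let $\bar v=\sqrt{w_l(s,f)}$ and $\bar v'=\sqrt{w_l(s',f)}$, with the same $l$ and $f$. Suppose that $\bar v\le(1+\alpha/2)v$ and $\bar v'\le(1+\alpha/2)v'$, and put $E=\|v-\bar v\|+\|v'-\bar v'\|$. Then
$$\|v'-v\|\le D+E,\qquad (x'-x)^T(z'-z)\le-\frac\alpha2D^2+\frac2\alpha E^2 .$$

*Proof:* For real $\tau$ we have $\cosh((1-\alpha)\tau)-1\le(1-\alpha)^2(\cosh\tau-1)$. By Lemma 3.3(ii),
$$\|\bar v'-\bar v\|\le(1-\alpha)(1+\alpha/2)D\le(1-\alpha/2)D .$$
Hence $\|v'-v\|\le(1-\alpha/2)D+E$. Convexity of the square gives
$$\|v'-v\|^2\le(1-\alpha/2)D^2+2E^2/\alpha .$$
Insert this in (15). □

This estimate controls the residual.

**Lemma 3.7**
Let $r'$ be the residual of $X^{l+1}$ or of $Y^{l+2}$, and suppose that all states up to that one are regular. Then, for an absolute constant $C_1$,
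$$\|r'\|^2+\|r'-r^l\|^2\le\Big(1-\frac1{4\sqrt\kappa}\Big)\|r^l\|^2+\frac{C_1t_l}\alpha . \tag{16}$$
In particular, if all states up to $X^l$ are regular, then
$$\|r^l\|^2\le16C_1\sqrt\kappa\;t_l/\alpha . \tag{17}$$

*Proof:* We first check that $X^0$ is centered. We have $0\le w_0(s^0,0)-w^0\le2t_0\mathbf 1$, so (8) gives
$$\delta\le\max\Big\{\frac{t_0}{\min(w^0)},\ \frac1{\alpha^2}\sqrt{\frac{nt_0}{\min(w^0)}}\Big\}\le\alpha^4 .$$
The other states $X^l$ and $Y^l$ are centered by construction.

Compare $X^l$ with the state whose residual is $r'$. Their indices differ by at most two. By Lemma 3.4(i) and (iii), each of the two states satisfies
$$\sqrt{w_l(s,0)}\le e^{O(\alpha^2)}v,\qquad \big\|v-\sqrt{w_l(s,0)}\big\|=O(\sqrt{t_l}).$$
Lemma 3.6 with $f=0$ therefore gives $\Delta x^T\Delta z\le O(t_l/\alpha)$.

By (11), $\Delta u=hr^l$ with $h=h_{l+1}\in[\frac14,\frac12]$. Thus (13) becomes
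$$\|hr'+(1-h)(r'-r^l)\|^2\le\rho^2h^2\|r^l\|^2+O(t_l/\alpha).$$
The left side equals $h\|r'\|^2+(1-h)\|r'-r^l\|^2-h(1-h)\|r^l\|^2$. Dividing by $h$ gives
$$\|r'\|^2+\frac{1-h}h\|r'-r^l\|^2\le\big(1-h(1-\rho^2)\big)\|r^l\|^2+O(t_l/\alpha),$$
which implies (16).

Put $\varphi_l=\|r^l\|^2/t_l$. Since $t_{l+1}\ge e^{-\theta}t_l$ and $\theta\le\alpha^4/\sqrt\kappa$, inequality (16) gives
$$\varphi_{l+1}\le\Big(1-\frac1{8\sqrt\kappa}\Big)\varphi_l+\frac{2C_1}\alpha .$$
As $\varphi_0=0$, (17) follows by induction. □

The next lemma shows that the main loop is well defined.

**Lemma 3.8**
All states are regular, and all loops terminate. Each call of Center takes $O(\alpha^{-1}\log\alpha^{-1})$ steps, and each ladder has $O(\alpha^{-5})$ members.

*Proof:* The state $X^0$ is centered and has $s=a^0$, so it is regular. Consider a later state, of index $l\ge1$, and suppose that all its predecessors are regular.

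If the state arises from a Newton step, Lemma 3.5 gives positivity and $\delta\le\alpha^{3/2}$. Otherwise it arises from a centered state by a change of $f$ or $l$, and Lemma 3.4 gives $\delta=O(\alpha^2)\le\alpha^{3/2}$. It remains to bound $s-a^l$.

Compare the state with $X^i$, where $i<l$. Put $t^*=\max_{i\le i'\le l}t_{i'}$, and let $v^i$ be the vector $v$ of $X^i$. By (11) and (17),
$$\|u-u^i\|=O\big((l-i)\sqrt{nt^*/\alpha}\big).$$
By (7), (9) and the bound on $\delta$, both $\|v-\sqrt{\mu_lw^0}\|$ and $\|v^i-\sqrt{\mu_iw^0}\|$ are $O(\sqrt{nt^*})$. The quantity $\|\sqrt{\mu_lw^0}-\sqrt{\mu_iw^0}\|^2$ vanishes if $l\le K$. Otherwise it is at most $\mu_ig_0=t_{\max\{i,K\}}\le t^*$. Hence (12) and (15) give
$$D^2\le\|v-v^i\|^2+\tfrac14\|u-u^i\|^2=O\big((l-i)^2nt^*/\alpha\big).$$

Every entry of $vv^i$ is at least $t^*e^{-\theta(l-i)}/(2n)$. Also $l-i\le\theta^{-1}e^{\theta(l-i)}$ and $\theta^{-1}\le\sqrt{n+1}/\alpha^4$. The definition of $D$ now yields
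$$\|s-s^i\|_\infty\le O(\log(2n/\alpha))+3\theta(l-i).$$

The vector $a^l$ is a convex combination of $s^0,\dots,s^{l-1}$. Let $\tau_l$ be the mean of $l-i$ in this combination. Then $\tau_0=0$ and $\tau_{l+1}=(1-\theta)\tau_l+1$, so $\tau_l\le1/\theta$. Therefore
$$\alpha\|s-a^l\|_\infty=O(\alpha\log(2n/\alpha))\le1,$$
and the induction is complete.

The bound for Center follows from Lemma 3.5. By (17), a ladder has $O(\alpha^{-4}\log(2n/\alpha))=O(\alpha^{-5})$ members. Finally, $\|q(r^{l-1})\|\le\|r^{l-1}\|$ by Lemma 3.2. The values of $h$ in one execution of step 4 are thus bounded away from zero, so that loop terminates. □

One execution of step 4 may contain many shifting steps. The next lemma shows that their average number is polylogarithmic, which is why the two costs add.

**Lemma 3.9**
The total number of shifting steps is $O(L\alpha^{-5})$.

*Proof:* Consider the execution of step 4 that leads from $Y^{l+1}$ to $X^{l+1}$, and write $t=t_{l+1}$. For $l=0$ it has one shifting step, because $r^0=0$. Let $l\ge1$.

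A *pass* consists of one shifting step and the following call of Center. Call it *short* if $h<\frac14$. Only the last pass can fail to be short. Let $N_l$ be the number of short passes.

*One pass.* Let $(x,z)$ and $(x',z')$ be its endpoints, and let $\Delta$ denote differences between them. Both endpoints are centered for the same index and the same $f$. Lemma 3.6 applies with $E\le2\alpha^6\sqrt t$. Put $\psi=-(r^l)^T\Delta r$. Since $\Delta u=hr^l$, (13) gives
$$h\psi\ge-2\Delta x^T\Delta z\ge\alpha D^2-16\alpha^{11}t . \tag{18}$$
If the pass is not short, then $h=\frac14$ and so $\psi\ge-t$.

For a short pass we bound $D$ from below. Summing the estimates of Lemma 3.5 gives $\|s'-s\|_\infty\le4\alpha$. Hence $v'\le2v$ by Lemma 3.3(i). The vectors
$$d_x=e^{-s}\Delta x=v'e^{s'-s}-v,\qquad d_z=e^{s}\Delta z=v'e^{s-s'}-v$$
thus have norm at most $\|v'-v\|+O(D)=O(D+E)$.

The pair $(\Delta x,\Delta z)$ solves the scaled Newton system at $(x,z)$ with $p=d_x+d_z$ and $\Delta u=hr^l$. By the choice of $h$ and Lemma 3.2,
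$$\alpha^4\sqrt t=\|q(hr^l)\|\le\|d_x-d_z\|+\|d_x+d_z\|=O(D+\alpha^6\sqrt t).$$
So $D^2$ is at least a positive absolute constant times $\alpha^8t$. By (18), every short pass satisfies
$$h\psi\ge c_1\alpha^9t$$
for an absolute constant $c_1>0$.

*One execution of step 4.* Let $r_Y$ be the residual of $Y^{l+1}$. The values $\psi$ sum to
$$G_l=(r^l)^T(r_Y-r^{l+1}),$$
and the values $h$ sum to at most $\frac12$. The Cauchy–Schwarz inequality over the short passes gives
$$c_1\alpha^9t\,N_l^2\le\Big(\sum\sqrt{h\psi}\Big)^2\le\tfrac12(G_l+t). \tag{19}$$

*All executions.* For $0\le l<L$ define
$$\Phi_l=\|r^l\|^2-\|r^{l+1}\|^2+C_1t_l/\alpha .$$
Inequality (16) for $X^{l+1}$ gives $\|r^{l+1}-r^l\|^2\le\Phi_l$, so $\Phi_l\ge0$. Inequality (16) with index $l-1$, applied to $Y^{l+1}$, gives $\|r_Y\|^2\le\|r^l\|^2+\Phi_{l-1}$. Therefore
$$2G_l=\|r_Y\|^2-\|r_Y-r^l\|^2-\|r^{l+1}\|^2+\|r^{l+1}-r^l\|^2\le\Phi_{l-1}+2\Phi_l . \tag{20}$$

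With $\varphi_l=\|r^l\|^2/t_l$, inequality (17) and $\theta\sqrt\kappa\le1$ give
$$\Phi_l/t_l\le\varphi_l-(1-\theta)\varphi_{l+1}+C_1/\alpha\le\varphi_l-\varphi_{l+1}+O(1/\alpha).$$
Since $\varphi_0=0$, summation yields $\sum_{l<L}\Phi_l/t_l=O(L/\alpha)$. Consecutive values of $t_l$ differ by a factor $e^{\pm\theta}$, so (19) and (20) imply $\sum_lN_l^2=O(L\alpha^{-10})$. By the Cauchy–Schwarz inequality, $\sum_l(N_l+1)=O(L\alpha^{-5})$. □

We can now prove the main result.

**Theorem 3.1**
Let Assumptions 1 and 2 hold, let $\chi$ be defined by (1), and let $0<\epsilon\le g_0=(x^0)^Tz^0$. In exact real arithmetic, given an eigendecomposition of $H$, Algorithm 2.1 returns a strictly feasible point $(x^*,y^*,z^*)$ of $(P)$ and $(D)$ with $(x^*)^Tz^*\le\epsilon$. It takes
$$O\Big(\sqrt\chi\;\log^{11}(2n)\;\log\frac{2n\,\sigma_C(x^0z^0)\,g_0}{\epsilon}\Big)$$
full-Newton steps of the form (4), followed by one solution of (10).

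*Proof:* By Lemmas 3.8 and 3.9, there are $O(L\alpha^{-5})$ shifting steps and calls of Center. The total number of Newton steps is therefore $O(L\alpha^{-6}\log\alpha^{-1})$. Moreover,
$$L=O\Big(\sqrt\chi\,\alpha^{-4}\log\frac{2n\sigma g_0}{\alpha\epsilon}\Big).$$
Once $C_0$ is fixed, this gives the stated bound.

It remains to check the output. System (10) is uniquely solvable for the same reason as (4). By (3), the pair $(x+\Delta x,z+\Delta z)$ satisfies (2). So does its affine combination $(x^*,z^*)$ with $(x^0,z^0)$. In particular, $y^*$ exists.

Write $\Delta x+\Delta z=\xi_1+\xi_2$, with $\xi_1$ in the range of $F$ and $\xi_2\in\ker F^T$. Since $r^L\in\ker F^T$,
$$\|\Delta x-\Delta z\|^2\le\|\xi_1\|^2+\big(\rho\|\xi_2\|+\|r^L\|\big)^2\le\|\Delta x+\Delta z\|^2+\frac{\|r^L\|^2}{1-\rho^2}.$$
Combining this with the second equation of (10), and then with (17) and (8), we obtain
$$4\sum_iw_i^0\Big(\frac{\Delta x_i}{x_i^0}\Big)^2=-4\Delta x^T\Delta z\le\sqrt\kappa\,\|r^L\|^2=O(nt_L/\alpha)\le4\eta^2\min(w^0).$$
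Hence $|\Delta x|\le\eta x^0$ and $|\Delta z|\le\eta z^0$. It follows that
$$0<\frac x{1+\eta}\le x^*\le x+2\eta x^0,\qquad 0<\frac z{1+\eta}\le z^*\le z+2\eta z^0 .$$

Put $g^*=(x^*)^Tz^*$. Feasibility gives $(x^*-x^0)^T(z^*-z^0)\ge0$, and therefore
$$x^Tz^0+z^Tx^0\le(1+\eta)(g^*+g_0).$$
Since $X^L$ is centered, (7)–(9) give $x^Tz\le2(k+3)t_L\le\epsilon/2$. Thus
$$g^*\le\frac\epsilon2+2\eta(1+\eta)(g^*+g_0)+4\eta^2g_0\le0.615\,\epsilon+0.105\,g^*,$$
where we used $\eta\le1/20$ and $\eta g_0=\epsilon/20$. Hence $g^*\le\epsilon$. □

**Corollary 3.1**
Under the hypotheses of Theorem 3.1, put $\Lambda=\log(2n\sigma g_0/\epsilon)$.

(i) Fix $p>0$ and $C\ge1$. Suppose that for some $\lambda>0$ the eigenvalues of $Q$ can be ordered so that $C^{-1}\lambda i^{p}\le\lambda_i(Q)\le C\lambda i^{p}$ for all $i$, or so that the same holds with $-p$ in place of $p$. Then the number of Newton steps is
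$$\tilde O\big((\sqrt m+n^{p/(2p+2)})\,\Lambda\big).$$

(ii) If $Q=\lambda I+Q_0$ with $\lambda>0$ and $Q_0\succeq0$, then the number of Newton steps is
$$\tilde O\big((\sqrt{m+1}+(\operatorname{tr}Q_0/\lambda)^{1/4})\,\Lambda\big).$$

*Proof:* By eigenvalue interlacing, $H$ has no more eigenvalues outside a given interval than $Q$ has.

For (i), let $j=\lceil n^{p/(p+1)}\rceil$. The eigenvalues with $i>j$ lie in an interval whose endpoints have ratio at most $C^2(n/j)^p\le C^2n^{p/(p+1)}$. Hence $\chi\le m+O(n^{p/(p+1)})$.

For (ii), put $\vartheta=\operatorname{tr}Q_0/\lambda$. At most $\sqrt\vartheta$ eigenvalues of $Q$ lie outside $[\lambda,(1+\sqrt\vartheta)\lambda]$. Hence $\chi\le m+1+2\sqrt\vartheta$. □

**Remark 3.1**
Part (i) applies with $p=2/d$ when $Q$ is spectrally equivalent to the Dirichlet Laplacian of a cubic grid in fixed dimension $d$. For $m=0$ the leading factor is then $n^{1/4}$ in the plane and $n^{1/5}$ in space, whether or not $Q$ is an M-matrix. Part (ii) gives the factor $n^{1/4}$ for the dual of a squared-hinge support vector machine with a bounded kernel and a fixed penalty parameter.

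**Remark 3.2**
The eigendecomposition depends only on $A$ and $Q$. The target (9) is explicit and requires one orthogonalization of an $(n+1)\times(k+1)$ matrix. System (4) reduces to
$$\big(I-\operatorname{diag}(\tanh s)R_1\big)(\Delta x+\Delta z)=\operatorname{sech}(s)\,p+\tanh(s)\,\Delta u,$$
whose matrix differs from the identity by rank at most $k$. A shifting step solves it for two right-hand sides. Each Newton step therefore costs $O(n(k+1)^2)$ operations. In addition, each of the $L$ outer iterations needs one product with $R_2$.

## 4. Conclusion and future remarks

Given a strictly feasible starting point and an eigendecomposition of the reduced Hessian, CQO can be solved by a number of weighted full-Newton steps governed by $\sqrt{m+j+\kappa}$, up to logarithms. The imbalance $\sigma_C(w^0)$, which multiplies the bound of [1], enters only through its logarithm. With a bounded number of equality constraints, every power-law spectrum gives an exponent of $n$ strictly below $1/2$.

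We have not optimized the constants or the power of $\log n$, and we make no claim about practical performance. The bound gives no gain when $m$ is of order $n$, which includes box constraints written with slack variables. It would be useful to treat such constraints directly, and to obtain the same bound with iterates that remain dual feasible throughout.
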